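# Large Margin Keyword Spotting without Exact Alignments

Claude

*Autonomous unpublished manuscript*

## Abstract

A large margin keyword spotter can be trained in one pass when phoneme boundaries are given. This paper asks what happens when they are missing or inexact. We study the left-to-right spotter with one linear frame classifier per phoneme position, in the worst case over distributions and with growing frame dimension.

We show that time warping can carry out an interactive proof. Every Boolean circuit of polynomial size and polylogarithmic depth is realized by such a spotter of quasi-polynomial length, with durations of 1 to 5 frames and margin $1/100$. At this margin a constant number of aligned examples gives expected AUC $0.99$. Without alignments, reaching AUC $0.51$ on a keyword of $L$ phonemes can require time $\exp(L^{\Omega(1/\log\log L)})$, assuming subexponential hardness of learning with errors (LWE). The same bound holds unconditionally for statistical query algorithms. With phoneme-dependent duration limits and utterances of quasi-polynomial length, the bound becomes $\exp(L^{1-\varepsilon})$ for statistical queries or under nearly exponential hardness of LWE. This nearly matches our upper bound.

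Finally, we give an algorithm that learns from boundaries that are wrong by up to $\tau$ frames, provided the true durations lie strictly inside the decoder's limits. For fixed margin and limits its overhead is $\exp(O(\tau))$. An overhead of $\exp(\tau^{\Omega(1/\log\log\tau)})$ is necessary for statistical queries or under subexponential hardness of LWE.

*Key words:* keyword spotting, forced alignment, large margin methods, latent variables, hardness of learning, interactive proofs

## 1 Introduction

A keyword spotter decides whether a given word occurs in a speech signal. Keshet, Grangier and Bengio (2009) showed how to train one discriminatively, by maximizing a linear score over time spans and separating positive from negative utterances by a margin. Their guarantee on the area under the ROC curve (AUC) depends on neither the length of the keyword nor the number of time spans. It does require the phoneme boundaries of every positive training utterance. They regarded this requirement as mild, since a forced aligner can supply the boundaries. Without boundaries, however, the objective is no longer convex, and the local optima of hidden Markov model (HMM) training return.

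This paper asks whether it is the margin or the alignment that makes training tractable. There is reason to hope that the margin suffices. At a fixed margin, a maximum of polynomially many linear scores can be learned in polynomial time, and the exponentially many time spans of a spotter form a trellis of polynomial size.

We show that this hope fails, already for the simplest left-to-right spotter. A constant margin places little restriction on what such a spotter can compute, because the choice of a time span can play the part of the prover in an interactive proof (Theorem 1). Nearly exponential lower bounds for training without alignments follow. They apply whatever form of spotter the learner returns, and they persist, at a smaller constant margin, when an aligner places 99% of the phonemes exactly (Theorem 2). On the positive side, an aligner may misplace every phoneme, as long as each error is short and the decoder's duration limits have some slack (Theorem 3).

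The paper is organized as follows. Section 2 defines the learning problem. Section 3 explains how to encode a computation in a spotter. Section 4 presents the algorithm for inexact alignments, and Section 5 compares the upper and lower bounds. Section 6 concludes. The formal statements and their proofs are in Appendix A.

**Related Work.** Training without alignments is usually done by local optimization, as in latent structural SVMs (Yu and Joachims, 2009) and connectionist temporal classification (Graves et al., 2006). Hardness of learning is known for automata (Kearns and Valiant, 1994), HMMs (Mossel and Roch, 2006) and intersections of halfspaces (Klivans and Sherstov, 2009). Those reductions give no margin, or one that vanishes with the size of the problem. At a constant margin, random projection makes several such classes easy (Arriaga and Vempala, 2006). We know of no published representation-independent hardness result for left-to-right time warping at constant margin.

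The closest earlier work is by Abboud and Rubinstein (2018) and Chen et al. (2019), who simulate interactive proofs by longest common subsequences. There both strings list all possible messages of the prover. The matched part is therefore a vanishing fraction of each string, and the normalized margin tends to zero. Our main new step is to represent a message as the *offset* between the two strings, so that almost every phoneme is matched. Andoni et al. (2010) used nested random shifts to prove a query lower bound of the form $n^{\Omega(1/\log\log n)}$ for edit distance. Other lower bounds for time warping concern computing or indexing the score (Bringmann and Künnemann, 2015; Chao et al., 2026; Wang, 2026), which takes polynomial time.

The protocols that we simulate are known. They are sum-check (Lund et al., 1992; Aaronson and Wigderson, 2009), in the folding form of Bootle et al. (2016), and the circuit protocol of Goldwasser et al. (2015). Applying a protocol to its own final test follows Arora and Safra (1998). Our algorithm combines random features (Rahimi and Recht, 2008; Wu et al., 2018) with a Gaussian perturbation argument in the style of McAllester (2007).

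## 2 Problem Setting

An utterance is a sequence $\bar{\mathbf x}$ of at least $L$ and at most $T$ frames $\mathbf x_t\in\mathbb R^d$, with $\|\mathbf x_t\|\le1$. We fix a keyword of $L$ phonemes. A *time span* is an increasing sequence $\bar s=(s_1,\dots,s_{L+1})$, in which phoneme $l$ occupies frames $s_l,\dots,s_{l+1}-1$. Every duration $s_{l+1}-s_l$ must lie between $1$ and $L_{\max}$. Where we say so, the upper limit may depend on $l$. We write $[n]=\{1,\dots,n\}$.

Let $\boldsymbol\mu_l(\bar{\mathbf x},\bar s)$ be the mean of the frames occupied by phoneme $l$. Each position $l$ has its own weight vector $\mathbf u_l$, with $\|\mathbf u_l\|\le1$. Put $\mathbf w=L^{-1/2}(\mathbf u_1,\dots,\mathbf u_L)$ and $\boldsymbol\phi=L^{-1/2}(\boldsymbol\mu_1,\dots,\boldsymbol\mu_L)$, so that both vectors have norm at most $1$. The spotter is

$$f_{\mathbf w}(\bar{\mathbf x})=\max_{\bar s}\ \mathbf w\cdot\boldsymbol\phi(\bar{\mathbf x},\bar s)=\max_{\bar s}\ \frac1L\sum_{l=1}^L\mathbf u_l\cdot\boldsymbol\mu_l(\bar{\mathbf x},\bar s).\tag{1}$$

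This is the phoneme confidence feature of Keshet et al. (2009, Eq. 15), with linear frame classifiers that are to be learned.

A *task* consists of a distribution of positive utterances $\bar{\mathbf x}^+$ with their true time spans $\bar s^+$, and an independent distribution of negative utterances $\bar{\mathbf x}^-$. It has *margin* $\gamma\in(0,1]$ if some $\mathbf w$ of the above form satisfies, almost surely,

$$\mathbf w\cdot\boldsymbol\phi(\bar{\mathbf x}^+,\bar s^+)\ge f_{\mathbf w}(\bar{\mathbf x}^-)+\gamma.\tag{2}$$

The learner receives $m$ independent examples and may return any scoring function $F$. The AUC of $F$ is the probability that $F(\bar{\mathbf x}^+)>F(\bar{\mathbf x}^-)$, with ties counted as one half.

An *aligner* attaches a time span $\hat s$ to each positive example. It has *tolerance* $\tau$ if $|\hat s_l-s^+_l|\le\tau$ for all $l$. It has *error rate* $\nu$ if at most $\nu L$ phonemes occupy different frames under $\hat s$ and $\bar s^+$.

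We use one known result about learning. The passive-aggressive update starts from $\mathbf w_0=\mathbf 0$ and sets

$$\mathbf w_i=\mathbf w_{i-1}+\min\left\{1,\frac{[1-\mathbf w_{i-1}\cdot\Delta_i]_+}{\|\Delta_i\|^2}\right\}\Delta_i,\tag{3}$$

with no change if $\Delta_i=\mathbf 0$. If $\|\Delta_i\|\le2$ and $\mathbf w^\star\cdot\Delta_i\ge1$ for all $i$, then Theorem 4 of Crammer et al. (2006) gives

$$\#\{i:\ \mathbf w_{i-1}\cdot\Delta_i\le0\}\le4\|\mathbf w^\star\|^2.\tag{4}$$

Keshet et al. take $\Delta_i$ to be the features of the true positive span minus those of the currently best negative span. With exact alignments, Eq. (4) shows that a uniformly chosen iterate has expected AUC at least $1-4/(\gamma^2m)$. An aligner with error rate $\nu$ reduces the margin by at most $2\nu$, so the same method works whenever $\nu\le\gamma/4$.

## 3 A Large Margin Encoding of Computations

Let $\sim$ be a relation between two finite sets $\mathcal Y$ and $\mathcal Z$. We think of $y\in\mathcal Y$ as a secret held by the keyword model, and of $z\in\mathcal Z$ as an input carried by the utterance. A spotter *realizes* $\sim$ with margin $\gamma$ if there are maps $y\mapsto\mathbf w(y)$ and $z\mapsto\bar{\mathbf x}(z)$, and a threshold $\theta$, such that the score in Eq. (1) is at least $\theta+\gamma$ when $y\sim z$ and at most $\theta$ otherwise.

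We build such spotters from strings. Fix the prime $p_0=4099$. An *$(n,\eta,\delta)$-code* for $\sim$ assigns to each $y$ a string $P(y)$ of $n$ symbols. It assigns to each $z$ a string $X(z)$ of $n$ sets, each containing $p_0$ symbols. We require two properties.

- **Completeness.** Suppose $y\sim z$, and write each set of $X(z)$ three times. The resulting string can be cut into $n$ consecutive segments of lengths 2, 3 or 4 so that, for at least $(1-\eta)n$ indices $l$, the symbol $P_l(y)$ belongs to every set in segment $l$.
- **Soundness.** Let $Y$ be any concatenation of strings $X(z)$ with $y\not\sim z$. Let $t_1\le\dots\le t_n$ be positions in $Y$ with $t_{l+1}-t_l\le3$. Call $l$ a *hit* if $P_l(y)\in Y_{t_l}$. Then there are at most $\delta n$ hits.

A code gives a spotter with $L=n$, $T=3n$ and $L_{\max}=5$. The weight $\mathbf u_l$ is the indicator vector of $P_l(y)$. Each set of $X(z)$ becomes three equal frames, namely its indicator vector divided by $\sqrt{p_0}$.

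If $y\sim z$, completeness gives a score of at least $(1-\eta)/\sqrt{p_0}$. If $y\not\sim z$, take any time span and choose one frame from each segment, containing that phoneme's symbol if possible. Consecutive chosen frames are at most 9 apart, so their sets are at most 3 apart. Soundness then bounds the score by $\delta/\sqrt{p_0}$. Hence

$$\eta\le0.02\ \text{ and }\ \delta\le0.29\quad\Longrightarrow\quad\gamma\ge0.69/\sqrt{4099}>1/95.\tag{5}$$

Codes are preserved by *substitution*: if $y\sim z$ is equivalent to $\pi(y)\sim'\pi'(z)$, then a code for $\sim'$ yields one for $\sim$. Two further operations correspond to the two kinds of move in an interactive proof.

**The shift** lets the prover send a number $a\in\{0,\dots,K\}$. Let $R\ge6K$, and let $\sim'$ be a relation between $\mathcal Y\times[R]$ and $\mathcal Z\times[R]$ such that:

- if $y\sim z$, then some $a\in\{0,\dots,K\}$ satisfies $(y,r)\sim'(z,r+a)$ for all $r\le R-a$;
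- if $y\not\sim z$, then $(y,r)\not\sim'(z,r')$ for all $r,r'$.

Given a code $(P',X')$ for $\sim'$, we set

$$P(y)=P'(y,1)\cdots P'(y,R),\qquad X(z)=X'(z,1)\cdots X'(z,R).\tag{6}$$

Neither string contains the message. It appears only as the difference $r'-r$ between the indices of two aligned blocks.

**The challenge** lets the verifier choose a random $\rho\in[q]$. Let $\sim_1,\dots,\sim_q$ be relations between $\mathcal Y$ and $\mathcal Z$ such that:

- if $y\sim z$, then $y\sim_\rho z$ for all $\rho$;
- if $y\not\sim z$, then $y\sim_\rho z$ for at most $\beta q$ values of $\rho$.

Given codes $(P^\rho,X^\rho)$ for these relations, we tag the symbols of each code by $\rho$ and set

$$P(y)=P^1(y)\cdots P^q(y),\qquad X(z)=X^1(z)\cdots X^q(z).\tag{7}$$

The duration limit commits the prover to its earlier messages. While the keyword runs through all $q$ challenges, the time span can meet only four blocks of the utterance. It can therefore try only four versions of those messages.

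## 4 An Iterative Algorithm

We now turn to an aligner with integer tolerance $\tau\ge1$. The features $\boldsymbol\phi(\bar{\mathbf x}^+,\hat s)$ may be useless, since every phoneme may be placed on the wrong frames. We therefore keep only a few of the aligner's boundaries and let the features search between them.

Let $\ell=\lceil16\tau/\gamma\rceil$. If $L\ge\ell$, split the keyword into blocks of $\ell_j\in[\ell,2\ell]$ consecutive phonemes. Let $\Sigma_j(\bar{\mathbf x},\bar s)$ be the set of time spans of block $j$ whose two endpoints agree with $\bar s$. If $L<\ell$, use one block, and let $\Sigma_1$ contain all time spans that start within $\tau$ frames of $s_1$. In both cases $|\Sigma_j|\le N$, where $N=L_{\max}^{2\ell}$.

If there is no aligner, use one block and let $\Sigma_1$ contain all time spans. In that case $N$ is an upper bound on their number.

For a template $\mathbf v$, consisting of one vector $\mathbf v_l$ for each phoneme of block $j$, define

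$$g_j(\mathbf v;\bar{\mathbf x},\bar s)=\max_{\bar s'\in\Sigma_j(\bar{\mathbf x},\bar s)}\ \frac1{\ell_j}\sum_l\mathbf v_l\cdot\boldsymbol\mu_l(\bar{\mathbf x},\bar s').$$

Let $\tilde g_j$ be $g_j$ clipped to $[-1,1]$, and set

$$H=(2N)^{512/\gamma^2},\qquad I=\left\lceil512\,m^2L(T+1)^2H/\gamma^2\right\rceil.\tag{8}$$

For each block, draw $I$ independent templates $\mathbf v^{j,1},\dots,\mathbf v^{j,I}$, with independent centered Gaussian coordinates of variance $\ell_j/\ln H$. The new features are

$$\psi_{j,k}(\bar{\mathbf x},\bar s)=\sqrt{\ell_j/(LI)}\ \ \tilde g_j(\mathbf v^{j,k};\bar{\mathbf x},\bar s).$$

They satisfy $\|\boldsymbol\psi\|\le1$. When there is no aligner they do not depend on $\bar s$. The procedure is given in Figure 1.

> **Input:** examples $(\bar{\mathbf x}_i^+,\hat s_i,\bar{\mathbf x}_i^-)$ for $i\in[m]$; parameters $\gamma,\tau$
>
> **Initialize:** draw the templates; $\mathbf w_0=\mathbf 0$
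>
> **For** $i=1,\dots,m$
>
> - **Predict:** $\bar s_i^-=\arg\max_{\bar s}\mathbf w_{i-1}\cdot\boldsymbol\psi(\bar{\mathbf x}_i^-,\bar s)$
> - **Set:** $\Delta_i=\boldsymbol\psi(\bar{\mathbf x}_i^+,\hat s_i)-\boldsymbol\psi(\bar{\mathbf x}_i^-,\bar s_i^-)$
> - **Update:** compute $\mathbf w_i$ by Eq. (3)
>
> **Output:** $F(\bar{\mathbf x})=\max_{\bar s}\mathbf w_i\cdot\boldsymbol\psi(\bar{\mathbf x},\bar s)$, with $i$ uniform in $\{0,\dots,m-1\}$

Fig. 1. Training from inexact alignments.

## 5 Efficiency and Complexity

Each feature is a Viterbi score, and the maximization in Figure 1 is a dynamic program over block endpoints. The algorithm therefore uses a number of arithmetic operations polynomial in $m,L,T,d$ and $H$. By Theorem 3, $m=O(H/\gamma^2)$ examples give expected AUC $0.99$. With an aligner, $H=\exp(O(\tau\gamma^{-3}\log L_{\max}))$, whatever the length of the keyword.

We prove lower bounds in two standard senses. A *statistical query* algorithm (Kearns, 1998) sees the data only through expectations of functions with values in $[-1,1]$. Each expectation is reported with an adversarial error no larger than a given accuracy. A bound of $B$ means that the algorithm needs $B$ queries or accuracy finer than $1/B$.

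For unrestricted algorithms we use the learning with errors problem of Regev (2009). Let $Q\in[M^2,2M^2]$ be prime and let $\mathbf b$ be uniform in $\mathbb Z_Q^M$. A sample is $(\mathbf c,\langle\mathbf b,\mathbf c\rangle+e \bmod Q)$, where $\mathbf c$ is uniform and $e$ is a rounded centered Gaussian of standard deviation $M$. For $\alpha\in(0,1)$, the assumption $\mathrm{LWE}(\alpha)$ states that, for all large $M$, no algorithm running in time $2^{M^\alpha}$ distinguishes such samples from uniform ones with advantage $1/10$. The running time of a learner includes the time needed to evaluate the function it returns.

Table 1. Cost of training at a fixed margin $\gamma\le1/100$, up to polynomial factors.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Error rate at most $\gamma/4$ | polynomial | |
| Tolerance $\tau$, error rate $100\gamma$, $L_{\max}=5$, true durations 2 to 4 | $\exp(O(\tau))$ | $\exp(\tau^{\Omega(1/\log\log\tau)})$ |
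| No aligner, $L_{\max}=5$ | $\exp(O(L))$ | $\exp(L^{\Omega(1/\log\log L)})$ |
| No aligner, phoneme-dependent limits, $\log T=(\log L)^{O(1/\varepsilon)}$ | $\exp(L^{1+o(1)})$ | $\exp(L^{1-\varepsilon})$ |

The lower bounds in Table 1 hold for infinitely many values of $L$ or $\tau$. All are unconditional for statistical queries. For unrestricted algorithms, the middle two rows assume $\mathrm{LWE}(\alpha)$ for some $\alpha>0$, and the last row assumes it for every $\alpha<1$.

## 6 Summary

The efficiency of large margin keyword spotting depends on its alignments. A fixed margin does not make training without them tractable, in either of the two senses above. An aligner is sufficient if its error rate is small relative to the margin. Given slack in the duration limits, it is also sufficient if its errors are only logarithmically long.

These are worst-case results. The hard tasks do not resemble speech, and they use many distinct phoneme models. Any general guarantee for training without alignments must therefore rely on more than a margin. Our bounds nearly match for phoneme-dependent duration limits. For a constant limit, the gap between the exponents $L^{\Omega(1/\log\log L)}$ and $O(L)$ remains open.

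## A Theoretical Analysis

We begin with the two operations of Section 3. The point of both lemmas is that the losses are additive, so many rounds can be composed.

**Lemma 1** *If $(P',X')$ is an $(n,\eta,\delta)$-code, then Eq. (6) defines an $(Rn,\ \eta+6K/R,\ \delta)$-code.*

**Proof** Suppose $y\sim z$, with message $a$. Give duration 4 to every symbol in the first $3a$ blocks of $P(y)$. These cover exactly the first $4a$ tripled blocks of $X(z)$. Give duration 2 to every symbol in the last $3a$ blocks, which then cover the last $2a$ tripled blocks. Each remaining block $P'(y,r)$ now faces $X'(z,r+a)$, and we use the completeness of the given code there. The unused blocks form a fraction at most $6K/R$.

For soundness, $Y$ is a concatenation of strings $X'(z,r')$ with $(y,r)\not\sim'(z,r')$ for every $r$. Each of the $R$ blocks of $P(y)$ therefore has at most $\delta n$ hits. $\square$

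**Lemma 2** *If every $(P^\rho,X^\rho)$ is an $(n,\eta,\delta)$-code, then Eq. (7) defines a $(qn,\ \eta,\ \delta+4\beta)$-code.*

**Proof** For completeness, concatenate the $q$ segmentations.

For soundness, note that $t_{qn}-t_1<3qn$. The positions therefore lie in at most four consecutive strings $X(z_i)$, and we discard the others. Call $\rho$ bad if $y\sim_\rho z_i$ for one of the remaining $z_i$. At most $4\beta q$ values are bad, and each contributes at most $n$ hits.

Fix a value $\rho$ that is not bad, and delete all sets whose tag differs from $\rho$. What remains is a concatenation of strings $X^\rho(z_i)$ with $y\not\sim_\rho z_i$. Send each position $t$ to the number of surviving positions up to and including $t$, or to $1$ if there are none. This map is nondecreasing, does not increase distances, and preserves every hit of $P^\rho(y)$. Hence that block has at most $\delta n$ hits. $\square$

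We next encode inner products. For a prime $p$, let $\mathrm{IP}(p,j)$ be the relation

$$(\mathbf b,\xi)\sim(\mathbf c,\chi)\iff\langle\mathbf b,\mathbf c\rangle+\xi+\chi=0,\qquad\mathbf b,\mathbf c\in\mathbb F_p^{2^j},\quad\xi,\chi\in\mathbb F_p.$$

Sum-check reduces this to a test over $\mathbb F_p$. Since $p$ must grow with the dimension, stopping there would give a vanishing margin. We therefore apply the construction again to that test, until the field has constant size.

**Lemma 3** *Let $k\ge64$ be a power of two, and let $p\in[k^2,2k^2]$ be prime, with $p=p_0$ if $k=64$. Then $\mathrm{IP}(p,k)$ has an $(n_k,\,0.01,\,0.25)$-code, where $n_k=\exp(O(k\log k))$ does not depend on $p$. The same holds for every relation with $|\mathcal Y|\le2^k$.*

**Proof** The second claim follows from the first by substitution. Take $\mathbf b$ to be the indicator vector of $y$, take $\mathbf c$ to be that of $\{y':y'\not\sim z\}$, and put $\xi=\chi=0$.

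For the first claim, we reduce $\mathrm{IP}(p,j)$ to $\mathrm{IP}(p,j-1)$. Split the vectors into halves, $\mathbf b=(\mathbf b_0,\mathbf b_1)$ and $\mathbf c=(\mathbf c_0,\mathbf c_1)$, and define in $\mathbb F_p$

$$E_0=\langle\mathbf b_0,\mathbf c_1\rangle-(r_0'-r_0),\qquad E_1=\langle\mathbf b,\mathbf c\rangle+\xi+\chi,\qquad E_2=\langle\mathbf b_1,\mathbf c_0\rangle-(r_2'-r_2).$$

A shift with block indices $r_0,r_0'$ reduces the relation $E_1=0$ to $E_0=E_1=0$. Its message is the residue of $\langle\mathbf b_0,\mathbf c_1\rangle$. A second shift, with indices $r_2,r_2'$, reduces this to $E_0=E_1=E_2=0$. Both use $K=2k^2$ and $R=24k^5$.

Now apply a challenge with $q=k^2$, where $\sim_\rho$ states that $E_0+\rho E_1+\rho^2E_2=0$. A nonzero polynomial of degree at most two has at most two roots, so $\beta=2/k^2$. Moreover,

$$E_0+\rho E_1+\rho^2E_2=\langle\mathbf b_0+\rho\mathbf b_1,\ \rho\mathbf c_0+\mathbf c_1\rangle+(r_0+\rho\xi+\rho^2r_2)+(-r_0'+\rho\chi-\rho^2r_2').$$

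Thus $\sim_\rho$ is obtained from $\mathrm{IP}(p,j-1)$ by substitution.

After $k$ such steps we reach $\mathrm{IP}(p,0)$. By Lemmas 1 and 2, these steps together multiply the length by $(576k^{12})^k$, add $1/k^2$ to $\eta$, and add $8/k$ to $\delta$.

If $k=64$, then $\mathrm{IP}(p_0,0)$ has a $(1,0,0)$-code. The symbol is the pair $(b,\xi)$, and the set consists of the $p_0$ pairs related to $(c,\chi)$. If $k\ge128$, the keyword side of $\mathrm{IP}(p,0)$ has $p^2\le4k^4\le2^{k/2}$ elements, so we use the construction with parameter $k/2$. Summing over the parameters $64,128,\dots,k$ gives $\eta<0.01$, $\delta<16/64$ and $\log n_k=O(k\log k)$. $\square$

The first theorem describes what a spotter with constant margin can compute. Let $\mathrm{LIN}(M)$ be the relation

$$\mathbf b\sim(\mathbf c,S)\iff\langle\mathbf b,\mathbf c\rangle\in S,$$

where $\mathbf b,\mathbf c\in\{0,\dots,M^3\}^M$, $S\subseteq\{0,\dots,M^7\}$, and the inner product is over the integers.

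**Theorem 1**

*(a) $\mathrm{LIN}(M)$ is realized with margin $1/95$ by a spotter with $L_{\max}=5$ and $M\le L\le M^{O(\log\log M)}$.*

*(b) Let $C(y,z)$ be a Boolean circuit of fan-in two, size $G$ and depth $D$. The relation $C(y,z)=1$ is realized with margin $1/95$ by a spotter with $L_{\max}=5$ and $L=\exp((D\log G)^{O(1)})$.*

*(c) Let $\varepsilon\in(0,1]$ and let $M$ be sufficiently large. With phoneme-dependent duration limits, $\mathrm{LIN}(M)$ is realized with margin $1/4$ by a spotter with $M\le L\le M^{1+\varepsilon}$ and $\log(Td)=(\log M)^{O(1/\varepsilon)}$.*

*In (a) and (b) we have $T=3L$ and $d=O(L)$, and the accepting time spans cover the utterance with durations 2, 3 and 4. In all cases the utterance is computable in time polynomial in $Td$.*

**Proof of (a)** Apply a shift with $K=M^7$ and $R=600K$. The new relation states that $r'-r=\langle\mathbf b,\mathbf c\rangle$ and $r'-r\in S$. Let $\mathbf e_r$ be the $r$th unit vector in dimension $R$, and let $\mathbf o$ have entries $o_i=\mathbb 1_{\{r'-i\notin S\}}$. The new relation holds exactly when the integer

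$$E=\langle(2\mathbf b,\mathbf e_r),(\mathbf c,\mathbf o)\rangle+2r-2r'$$

vanishes, because $E=2(\langle\mathbf b,\mathbf c\rangle+r-r')+o_r$ and $o_r\in\{0,1\}$.

Both $|E|$ and the dimension are at most $3R$. Choose a power of two $k=O(\log M)$, with $k\ge128$ and $2^k\ge3R$, such that $[k^2,2k^2]$ contains at least $100k$ primes. This is possible by the prime number theorem.

Apply a challenge indexed by these primes, where $\sim_p$ states that $p$ divides $E$. A nonzero $E$ has at most $k$ prime divisors, so $\beta\le0.01$. Each $\sim_p$ is obtained from $\mathrm{IP}(p,k)$ by substitution. Lemmas 1–3 give $\eta\le0.02$, $\delta\le0.29$ and length at most $2k^2Rn_k$. Eq. (5) gives the margin.

**Proof of (b)** We may assume that the circuit consists of NAND gates in layers $0,\dots,D'$, with $D'=O(D)$. Each layer has $2^\lambda=G^{O(1)}$ gates, where $\lambda\ge2$. The output is gate $\mathbf 0$ of layer $0$, and layer $D'$ holds the inputs and constants. Put $J=(2\lambda+1)D'$, and choose a prime $p\in[100J\lambda,200J\lambda]$.

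Let $V_i:\mathbb F_p^\lambda\to\mathbb F_p$ be the multilinear extension of the gate values in layer $i$. Let $W_i(g,g',g'')$ be the multilinear extension of the indicator that gate $g$ has ordered inputs $g',g''$. Then

$$V_i(g)=\sum_{g',g''\in\{0,1\}^\lambda}W_i(g,g',g'')\bigl(1-V_{i+1}(g')V_{i+1}(g'')\bigr),\tag{9}$$

since both sides are multilinear in $g$ and agree on Boolean points.

The protocol starts from the claim $V_0(\mathbf 0)=1$ and has $J$ rounds. Each round has a true univariate polynomial $h^*$ of degree at most $\lambda$. The prover sends a polynomial $h$ of degree at most $\lambda$, and a check is made. A challenge $\rho\in\mathbb F_p$ is then drawn, and the new claim is that $h^*(\rho)$ equals $h(\rho)$. Each layer is handled as follows.

- In each of the first $2\lambda$ rounds, $h^*$ is the sum in Eq. (9), with the next summation variable left free and the earlier ones set to their challenges. The check is that $h(0)+h(1)$ equals the claimed value.
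- In the last round, $g'$ and $g''$ are fixed, and $h^*(t)=V_{i+1}(g'+t(g''-g'))$. The check is that $W_i(g,g',g'')(1-h(0)h(1))$ equals the claimed value.

In every round, $h^*$ passes the check if and only if the current claim is true.

We send each coefficient of $h$ by a shift, reading it as $r'-r\bmod p$. We take $K=p$ and $R=600J(\lambda+1)p$. At the start of a round, our relation states that all earlier checks pass and the current claim is true. Each shift adds the condition that one more coefficient agrees with $h^*$. The challenge relation $\sim_\rho$ states that all checks pass, including the new one, and that $h(\rho)=h^*(\rho)$.

If the relation just before the challenge holds, then every $\sim_\rho$ holds. If it fails, then either some check fails or $h\ne h^*$. Hence $\beta\le\lambda/p$. All rounds together add at most $0.01$ to $\eta$ and $0.04$ to $\delta$.

The final claim concerns $V_{D'}(g)$ at a point $g$ determined by the challenges. This value is the sum of a field element computed from $y$ and one computed from $z$. For fixed challenges, the final relation therefore depends on the keyword side only through one field element and the indices $r$. These take at most $pR^{J(\lambda+1)}$ values. Lemma 3 applies with $k=(D\log G)^{O(1)}$, and Eq. (5) completes the proof.

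In both (a) and (b), the alphabet starts with $p_0^2$ symbols and grows only by tagging, so $d\le p_0^2L$. The recursion that writes $X(z)$ has $L$ leaves and does work polynomial in $L$ at each node.

**Proof of (c)** Here long pauses can skip the unused messages, so shifts are not needed. A keyword consists of $n$ symbols, each with duration limit 1, and some pauses. An utterance consists of $T$ frames, each a symbol or a blank. Symbols are represented by unit coordinate vectors, and pauses and blanks by zero. We maintain three properties.

1. The duration limits do not depend on $y$, and their sum is at most $3T$.
2. If $y\sim z$, some time span covers the utterance and puts all $n$ symbols on equal frames.
3. If $y\not\sim z$, every time span puts at most $\delta n$ symbols on equal frames, even if blanks are added at both ends.

A single symbol and a single frame satisfy these properties for the equality relation, with $\delta=0$.

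We use one operation. Suppose that $y\sim z$ implies that some message $a\in[K]$ satisfies $y\sim_\rho(z,a)$ for all $\rho\in[q]$. Suppose also that $y\not\sim z$ implies that every $a$ satisfies this for at most $\beta q$ values of $\rho$. Take constructions for the relations $\sim_\rho$ with common parameters $n,T,\delta$, and tag their symbols by $\rho$.

The new keyword is the concatenation of the $q$ keywords, with a pause added at each end. For each $a$, concatenate the $q$ utterances for $(z,a)$ into a *lane*. The new utterance consists of the $K$ lanes, with $3qT$ blanks before, between and after them. Its length is $T'\le7KqT$, and the two new pauses have duration limit $T'$.

Properties 1 and 2 are immediate. The part of the keyword between the new pauses covers at most $3qT$ frames, so it meets at most one lane. For the $\rho$th keyword, frames with other tags act as blanks. Property 3 therefore holds with $\delta+\beta$.

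Now put $\kappa=\lceil(\log M)^{2/\varepsilon}\rceil$, $J=\lceil\log M/\log\kappa\rceil$ and $q=40\kappa J$. Pad the vectors with zeros to dimension $\kappa^J$. We apply the operation in three stages, repeating lanes where necessary to keep lengths equal.

*First stage.* The message is $a\in\{0,\dots,M^7\}$. The challenge is one of the first $\lceil140\log_2M\rceil$ primes $p>q$. The new claim is $\langle\mathbf b,\mathbf c\rangle\equiv a\pmod p$ if $a\in S$, and the false claim $\langle\mathbf b,\mathbf 0\rangle\equiv1$ otherwise. A nonzero integer of absolute value at most $M^7$ has at most $7\log_2M$ prime divisors, so $\beta\le0.05$.

*Second stage, repeated $J$ times.* Split both vectors into $\kappa$ parts, and put

$$\mathbf b(\rho)=\sum_{i=0}^{\kappa-1}\rho^i\mathbf b_i,\qquad\mathbf c(\rho)=\sum_{i=0}^{\kappa-1}\rho^{\kappa-1-i}\mathbf c_i.$$

The coefficient of $\rho^{\kappa-1}$ in $\langle\mathbf b(\rho),\mathbf c(\rho)\rangle$ is $\langle\mathbf b,\mathbf c\rangle$. The message is a polynomial $h$ over $\mathbb F_p$, of degree at most $2\kappa-2$, in which this coefficient has the claimed value. For $\rho\in[q]$, the new claim is $\langle\mathbf b(\rho),\mathbf c(\rho)\rangle=h(\rho)$. Thus $\beta\le2\kappa/q=0.05/J$.

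*Third stage.* The claim now concerns a scalar product $bc$. The message is $a\in\mathbb F_p$, and there is a single challenge. The keyword symbol is $b$. The frame is $a$ if $ac$ has the claimed value, and is blank otherwise. Here $\beta=0$.

Altogether $\delta\le0.1$. The third stage adds two pauses per symbol. Every other stage has at least ten challenges, so together they add at most $2n/9$ pauses. Hence $L\le3.25n$, and the margin is at least $0.9n/L>1/4$. Also

$$n=\lceil140\log_2M\rceil\,(40J)^J\kappa^J\le M^{1+\varepsilon/2+o(1)}.$$

All the primes are of size $(\log M)^{O(1/\varepsilon)}$. There are $J+2$ steps, each with at most $\exp((\log M)^{O(1/\varepsilon)})$ messages. This gives the bounds on $T$ and $d$, and the recursion writes the utterance in time polynomial in $Td$. $\square$

The second theorem turns these encodings into lower bounds for training. Given Theorem 1, the arguments follow Blum et al. (1994) and Kearns and Valiant (1994). Table 1 is obtained by substituting $M=L^{\Omega(1/\log\log L)}$ in case (a) and $M\ge L^{1/(1+\varepsilon)}$ in case (c).

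**Theorem 2** *Fix construction (a) or (c) of Theorem 1, and let $M$ be sufficiently large. There are families of tasks with its parameters and margin for which the following hold when no alignments are given.*

*(i) Suppose an algorithm makes fewer than $2^{M/4}$ statistical queries of accuracy $2^{-M/4}$. On a uniformly chosen task of the family, and for suitable answers, it attains AUC above $1/2+2^{-M/4}$ with probability at most $6\cdot2^{-M/4}$.*

*(ii) Under $\mathrm{LWE}(\alpha)$, no algorithm running in time $2^{M^\alpha/2}$ attains AUC $0.51$ with probability at least $1/2$ on every task of the family.*

*(iii) In case (a), fix $\nu\in(0,1]$. Both statements also hold for keywords of $\lceil L/\nu\rceil$ phonemes, with margin $\nu/100$, when the learner is given an aligner with error rate $\nu$ and tolerance $L$.*

**Proof** In all the tasks, the true time span of a positive utterance is the accepting span from Theorem 1.

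(i) Tasks are indexed by nonzero $\mathbf b\in\{0,1\}^M$, and $S$ is the set of even numbers. Positive utterances encode a uniform $\mathbf c^+\in\{0,1\}^M$ with $\langle\mathbf b,\mathbf c^+\rangle$ even. Negative utterances encode a uniform $\mathbf c^-$ with $\langle\mathbf b,\mathbf c^-\rangle$ odd.

The encoding does not depend on $\mathbf b$, so a query is a function $g(\mathbf c^+,\mathbf c^-)\in[-1,1]$. In terms of its Fourier coefficients,

$$\mathbb E_{\mathbf b}\,g=\hat g(\mathbf 0,\mathbf 0)+\hat g(\mathbf b,\mathbf 0)-\hat g(\mathbf 0,\mathbf b)-\hat g(\mathbf b,\mathbf b).$$

The Cauchy–Schwarz inequality and Parseval's identity give $\sum_{\mathbf b\ne\mathbf 0}(\mathbb E_{\mathbf b}\,g-\hat g(\mathbf 0,\mathbf 0))^2\le3$. Hence $\hat g(\mathbf 0,\mathbf 0)$ is a valid answer for all but $3\cdot2^{M/2}$ tasks.

Fix the algorithm's random choices and give these answers whenever they are valid. The AUC of the function returned is the expectation of one further query, and for that query $\hat g(\mathbf 0,\mathbf 0)=1/2$ by symmetry. The exceptional tasks form a fraction at most

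$$\frac{3\cdot2^{M/2}(2^{M/4}+1)}{2^M-1}\le6\cdot2^{-M/4}.$$

(ii) Tasks are indexed by $\mathbf b\in\{0,\dots,Q-1\}^M$. Encode a pair $(\mathbf c,v)$ by the utterance for $(\mathbf c,S_v)$. Here $S_v$ consists of those $a\le M^7$ for which $v-a$ is within $Q/8$ of a multiple of $Q$. Positive utterances encode LWE samples conditioned on $|e|\le Q/8$. Negative utterances encode such samples with $\lfloor Q/2\rfloor$ added to $v$. The former satisfy the relation and the latter do not, so the task has the required margin.

Suppose a learner as in (ii) exists. Given samples of unknown type, encode them in these two ways and run the learner, enforcing its time bound. Estimate the AUC on $10^6$ fresh pairs, and accept if the estimate exceeds $0.505$.

For uniform samples, the two kinds of utterance have the same distribution. The AUC is then $1/2$, and by Hoeffding's inequality we accept with probability at most $e^{-50}$. For LWE samples, the conditioning changes each sample by $\exp(-\Omega(M^2))$ in total variation, so we accept with probability at least $0.49$. The running time is $2^{M^\alpha/2}(Td)^{O(1)}<2^{M^\alpha}$, which contradicts $\mathrm{LWE}(\alpha)$.

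(iii) Append phonemes of weight zero until the keyword has length $\lceil L/\nu\rceil$, and append three zero frames for each. Soundness is unaffected, since any position beyond the original string can be replaced by its last position. The margin becomes at least $L/(95\lceil L/\nu\rceil)\ge\nu/100$.

The aligner gives three frames to every phoneme. It is exact on the appended phonemes. Elsewhere its error is at most $L$, since each true duration differs from 3 by at most 1. Its output is the same on all examples, so both proofs apply unchanged. $\square$

The last theorem gives the guarantee for Figure 1. Its proof shows that the true spotter is close to a linear combination of the scores of random templates.

**Theorem 3** *Consider a task with margin $\gamma$, in either of the following settings.*

*(a) The aligner has tolerance $\tau\ge1$, all true durations lie in $[2,L_{\max}-1]$, and $N=L_{\max}^{2\lceil16\tau/\gamma\rceil}$.*

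*(b) There is no aligner, the duration limits are arbitrary, and $N$ bounds the number of time spans. One may take $N=(T+1)^{L+1}$, or $N=TL_{\max}^L$ for a common limit.*

*With $H=(2N)^{512/\gamma^2}$, the algorithm in Figure 1 satisfies*

$$\mathbb E\,[1-\mathrm{AUC}(F)]\le\frac{16H/\gamma^2+1}{m}.$$

**Proof** Let $\mathbf w$ satisfy Eq. (2), and let $\mathbf u^j$ collect the vectors $\mathbf u_l$ of block $j$. Define

$$U(\bar{\mathbf x},\bar s)=\sum_j\frac{\ell_j}{L}\,g_j(\mathbf u^j;\bar{\mathbf x},\bar s).$$

The maximizing spans of the blocks join into a time span of the keyword, so $U(\bar{\mathbf x}^-,\bar s)\le f_{\mathbf w}(\bar{\mathbf x}^-)$ for every $\bar s$. We claim that

$$U(\bar{\mathbf x}^+,\hat s)\ge\mathbf w\cdot\boldsymbol\phi(\bar{\mathbf x}^+,\bar s^+)-\gamma/4.\tag{10}$$

In setting (b), or if $L<\ell$, this holds because $\bar s^+\in\Sigma_1$. Otherwise, take the true span of block $j$ and move its endpoints to those of $\hat s$. Going inward from each end, let the size of the displacement fall by one frame per boundary until it vanishes. Each duration changes by at most one, so the resulting span lies in $\Sigma_j$. At most $2\tau$ phonemes are affected, and the block score falls by at most $4\tau/\ell_j\le\gamma/4$. This proves Eq. (10).

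Let $\mathbf v$ be a Gaussian template for block $j$. Its score on any fixed span is a centered Gaussian of variance at most $1/\ln H$. The expected maximum of $N$ such scores in absolute value is at most $\sqrt{2\ln(2N)/\ln H}=\gamma/16$. Since $g_j(\mathbf u^j)\in[-1,1]$, clipping does not increase the error, and so

$$\left|\mathbb E\,\tilde g_j(\mathbf u^j+\mathbf v)-g_j(\mathbf u^j)\right|\le\gamma/16.\tag{11}$$

Let $\Lambda_j$ be the density of the law of $\mathbf u^j+\mathbf v$ with respect to that of $\mathbf v$. Then

$$\mathbb E\,\Lambda_j(\mathbf v)\tilde g_j(\mathbf v)=\mathbb E\,\tilde g_j(\mathbf u^j+\mathbf v),\qquad\mathbb E\,\Lambda_j(\mathbf v)^2=\exp\!\left(\|\mathbf u^j\|^2\ln H/\ell_j\right)\le H.$$

Define a vector $\mathbf W$ by $W_{j,k}=\sqrt{\ell_j/(LI)}\,\Lambda_j(\mathbf v^{j,k})$. It satisfies $\mathbb E\|\mathbf W\|^2\le H$ and

$$\mathbf W\cdot\boldsymbol\psi(\bar{\mathbf x},\bar s)=\sum_j\frac{\ell_j}{L}\cdot\frac1I\sum_{k=1}^I\Lambda_j(\mathbf v^{j,k})\,\tilde g_j(\mathbf v^{j,k};\bar{\mathbf x},\bar s).$$

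Each inner average has variance at most $H/I$. Over all training utterances, blocks and pairs of endpoints, there are at most $2mL(T+1)^2$ such averages. By Chebyshev's inequality and Eq. (8), all are within $\gamma/16$ of their means, except with probability at most $1/m$.

On that event, Eq. (11) gives $|\mathbf W\cdot\boldsymbol\psi-U|\le\gamma/8$ for all training utterances and time spans. Eqs. (2) and (10) then give $\mathbf W\cdot\Delta_i\ge\gamma/2$ for all $i$. Apply Eq. (4) with $\mathbf w^\star=2\mathbf W/\gamma$. Including the exceptional event, the expected number of indices with $\mathbf w_{i-1}\cdot\Delta_i\le0$ is at most $16H/\gamma^2+1$.

Whenever the spotter defined by $\mathbf w_{i-1}$ fails to rank $\bar{\mathbf x}_i^+$ strictly above $\bar{\mathbf x}_i^-$, we have $\mathbf w_{i-1}\cdot\Delta_i\le0$. Example $i$ is independent of that spotter, so averaging over $i$ proves the theorem. $\square$
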